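# The optimal exponent of bounded variable metric methods with monotone or damped nonmonotone line search on convex composite problems is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the best dimension-free convergence exponent of the variable metric line search scheme of Guo, Xu, Zhu and Zhang on convex composite problems. The stepsizes are unrestricted and the metrics are uniformly bounded. For every $\mu>1$ we give a monotone rule, with metrics whose eigenvalues lie in $[1/\mu,\mu]$, that has error $O(k^{-3/2})$. It uses the Lipschitz constant of the gradient, and iteration $k$ costs one gradient and $O(\log k)$ function values and proximal evaluations. Conversely, fix any metric bounds, any memory length, and any weight $\eta<1$ on the maximum in the reference value. Then no deterministic rule that evaluates gradients only at its iterates has a dimension-free rate $O(k^{-3/2-\varepsilon})$. The lower bound also covers the Armijo search, and the Zhang–Hager search with averaging weights bounded away from zero. It does not cover the pure max-type search $\eta=1$.

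**Keywords:** variable metric; nonmonotone line search; composite minimization; acceleration; oracle complexity

**Mathematics Subject Classification:** 65K10, 90C25, 90C60

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}\ \phi(x)=f(x)+h(x),\tag{1.1}$$

where $f$ is convex with an $L$-Lipschitz gradient, $h$ is proper, closed and convex, and $\phi$ has a minimizer $x^*$. Minimization over a convex set, $\ell_1$-regularized least squares and total variation reconstruction are standard examples.

Many methods for (1.1) pair an aggressive stepsize with a permissive acceptance test. The Barzilai–Borwein (BB) stepsize [2] and the max-type search of Grippo, Lampariello and Lucidi [3] were combined in this way for constrained problems in [4], and for composite problems in [5, 6]. Zhang and Hager [7] used a running average of function values in place of the maximum. Amini et al. [8] damped the maximum by mixing it with the current value.

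A second device is to change the metric at each iteration, as in Bonettini et al. [9] and Salzo [10]. Guo, Xu, Zhu and Zhang [1] combined bounded variable metrics, BB stepsizes and the damped search of [8]. They proved that limit points are stationary, observed speedups in imaging, and ended by asking for new scaling matrices and stepsizes. The usual convex guarantees for such methods have order $1/k$, whereas FISTA [11] attains the optimal first-order rate $1/k^2$ [12]. We ask how much of this gap any choice of stepsizes and bounded metrics can close.

The closest results concern a fixed metric and no line search. Silver stepsizes give the exponent $\log_2(1+\sqrt2)\approx1.2716$ for gradient descent [13] and for the proximal gradient method [14]. A series of lower bounds, including [15–17], shows that this exponent is optimal among deterministic predetermined schedules. Deterministic adaptive stepsizes reach $1.275$ on smooth problems [18]. Those lower bounds do not apply to adaptive stepsizes or metrics.

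We show that for the scheme of [1], with free stepsizes and weight $\eta<1$, the optimal exponent is $3/2$.

- Given $L$, the rate $O(k^{-3/2})$ is attained for every problem (1.1) by a monotone rule. Its metrics can be kept in any prescribed neighborhood of the identity (Theorem 3.1).
- For fixed metric bounds and fixed memory, no deterministic rule that takes gradients only at its iterates has a larger dimension-free exponent, even when $h=0$. For diagonal metrics this remains true if the rule knows $f$ completely (Theorem 4.1).

Thus an arbitrarily small freedom in the metric already gives the best exponent. Wider metric bounds and a longer fixed memory do not improve it.

Several ingredients are borrowed. The method uses an inertial term [19] and an aggregate subgradient as in bundle methods [20]. The conversion of an angle bound into a metric is known; see [21]. The lower bound uses zero-respecting sequences and a resisting oracle [12, 22], and locally smoothed maxima with staggered offsets [23]. Its main new ingredient is a recursive family of obstacles that limits the decrease available to the line search at every scale.

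Section 2 describes the scheme and the new rule, and Section 3 proves the upper bound. Section 4 constructs the worst-case problems. Section 5 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_D^2=x^TDx$, $s_+=\max\{s,0\}$ and $\phi^*=\phi(x^*)$. The set $\mathcal M_\mu$ consists of the symmetric matrices with eigenvalues in $[1/\mu,\mu]$.

## 2. Proposed method

Starting from $x_0\in\operatorname{dom}h$, the scheme of [1] sets

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=\arg\min_d\Big\{\langle\nabla f(x_k),d\rangle+\frac{\alpha_k}2\|d\|_{D_k}^2+h(x_k+d)\Big\},\tag{2.1}$$

with $\alpha_k>0$, $D_k\in\mathcal M_\mu$ and $\lambda_k\in(0,1]$. Each step must pass the test

$$\phi(x_{k+1})\le R_k(\eta)-\frac\gamma2\lambda_k\alpha_k\|d_k\|_{D_k}^2,\tag{2.2}$$

$$R_k(\eta)=\eta\max_{0\le j\le\min\{k,M-1\}}\phi(x_{k-j})+(1-\eta)\phi(x_k).\tag{2.3}$$

Here $\gamma\in(0,1)$, $\eta\in[0,1]$ and $M\ge1$ are fixed. The case $\eta=0$ is the Armijo test. Only the product $\alpha_kD_k$ matters, so the symmetric form of the eigenvalue bounds is no restriction.

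A *rule* is a way of choosing $\alpha_k$, $D_k$ and $\lambda_k$ so that (2.2) holds. The safeguarded BB choice in [1] is one rule. We do not impose its safeguard $\alpha_k\ge\alpha_{\min}$. Under that safeguard, a one-dimensional Huber function with slope of order $1/k$ already limits the worst-case rate to $1/k$.

In this section and the next we divide $\phi$ by $L$, so that $L=1$. Fix $\mu>1$ and put

$$\theta=\min\Big\{\frac15,\ \frac{\mu^2-1}{\mu^2+1}\Big\}.$$

Our rule keeps a weighted average $p$ of past subgradients of $\phi$. At the current point $x$, define for $\tau\ge1$

$$x(\tau)=\operatorname{prox}_h\big(x-\nabla f(x)-(\tau-1)p\big),\qquad d=x(\tau)-x,\qquad \xi=-d-(\tau-1)p.$$

The optimality condition of the proximal map gives

$$\xi\in\nabla f(x)+\partial h(x(\tau)).\tag{2.4}$$

The quality of a trial value $\tau$ is measured by

$$B=f(x(\tau))-f(x)-\langle\nabla f(x),d\rangle,\qquad \psi(\tau)=\max\Big\{\frac{\|\xi-p\|}{\|p\|},\ \frac{B}{\tau\|p\|^2}\Big\},$$

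with $\psi=+\infty$ if $p=0$.

**Algorithm 1.**

- **Step 0.** Set $x_1=\operatorname{prox}_h(x_0-\nabla f(x_0))$, $p_1=x_0-x_1+\nabla f(x_1)-\nabla f(x_0)$ and $k=1$. Group the iterations $k\ge1$ into consecutive epochs $i=0,1,\dots$. Epoch $i$ uses $T=T_i=2^i$ and $S=S_i=2T_i^2$. It has $\nu S_i$ iterations, where $\nu=\lceil(60/\theta)^2\rceil$.
- **Step 1.** Let $x=x_k$ and $p=p_k$. If $\psi(1)\ge\theta/2$, take $\tau=1$. Otherwise, if $\psi(T)\le\theta$, take $\tau=T$. Otherwise find $\tau\in(1,T)$ with $\theta/2\le\psi(\tau)\le\theta$ by bisection.
- **Step 2.** Set $x_{k+1}=x(\tau)$ and $\xi^+=\xi+\nabla f(x_{k+1})-\nabla f(x_k)$.
- **Step 3.** Set $p_{k+1}=p_k+(\tau/S)(\xi^+-p_k)$, increase $k$ by one, and return to Step 1.

The metric is implicit, and only the Euclidean proximal map is evaluated. Lemma 3.1 identifies $\alpha_k$ and $D_k$.

## 3. Convergence analysis

We first check that Algorithm 1 is a rule for the scheme. In one iteration, write $x^+=x_{k+1}$ and $a=\xi-p$, so that $d=-\tau p-a$.

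**Lemma 3.1.** *Step 1 needs $O(\log(k/\theta))$ trials. Every iteration has the form (2.1) with $\lambda_k=1$, $D_k\in\mathcal M_\mu$ and $\operatorname{rank}(D_k-I)\le2$, and*

$$\phi(x_{k+1})\le\phi(x_k)-\tfrac12\alpha_k\|d_k\|_{D_k}^2.\tag{3.1}$$

*If $\psi(\tau)\le\theta$, then also $\phi(x)-\phi(x^+)\ge\tau\|p\|^2/4$.*

*Proof.* The map $\tau\mapsto x(\tau)$ is $\|p\|$-Lipschitz. If $\psi(1)<\theta/2$, it follows that $\|d\|\le2\tau\|p\|$ for all $\tau\ge1$. Hence $B\le2\tau^2\|p\|^2$, and $|dB/d\tau|\le2\tau\|p\|^2$ almost everywhere. So $\psi$ is $4$-Lipschitz, and every bisection bracket has length greater than $\theta/8$. Since $T\le\sqrt k$, the count of trials follows.

By (2.4) and convexity of $h$,

$$\phi(x^+)\le\phi(x)+\langle\xi,d\rangle+B.\tag{3.2}$$

If $\tau=1$, and also in Step 0, we have $\xi=-d$ and $B\le\|d\|^2/2$. Then $\alpha_k=1$ and $D_k=I$ satisfy (2.1) and (3.1).

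Now suppose $\psi(\tau)\le\theta$, which holds whenever $\tau>1$. Then

$$-\langle\xi,d\rangle=\langle p+a,\tau p+a\rangle\ge(1-2\theta)\tau\|p\|^2\ge\tfrac35\tau\|p\|^2\ge3B.$$

With (3.2), this gives $\phi(x)-\phi(x^+)\ge-\frac12\langle\xi,d\rangle\ge\tau\|p\|^2/4$.

Since $-d=\xi+(\tau-1)p$, the angle $\vartheta$ between $-d$ and $\xi$ is at most the angle between $p$ and $\xi$. Thus $\vartheta\le\arcsin\theta$. If $\vartheta=0$, take $D_k=I$. Otherwise put $\chi=\pi/4-\vartheta/2$, and choose orthonormal coordinates in the plane of $d$ and $\xi$ such that

$$-d/\|d\|=(\cos\chi,\sin\chi),\qquad \xi/\|\xi\|=(\sin\chi,\cos\chi).$$

Let $D_k$ be $\operatorname{diag}(\tan\chi,\cot\chi)$ on this plane and the identity on its orthogonal complement. It lies in $\mathcal M_\mu$ because $\cot^2\chi=(1+\sin\vartheta)/(1-\sin\vartheta)\le\mu^2$.

With $\alpha_k=\|\xi\|/\|d\|$ we have $\alpha_kD_kd=-\xi$. So (2.4) is the optimality condition in (2.1), and $\alpha_k\|d\|_{D_k}^2=-\langle\xi,d\rangle$ gives (3.1). □

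For the analysis we attach to $p$ an affine function $\ell\le\phi$ with gradient $p$. Initially $\ell=\phi(x_1)+\langle p_1,\cdot-x_1\rangle$, and the update is

$$\ell^+=\Big(1-\frac\tau S\Big)\ell+\frac\tau S\big(\phi(x^+)+\langle\xi^+,\cdot-x^+\rangle\big).$$

These functions lie below $\phi$ because $p_1\in\partial\phi(x_1)$ and $\xi^+\in\partial\phi(x^+)$. Define

$$e=\phi(x)-\ell(x)\ge0,\qquad \Phi=e+\frac S2\|p\|^2.$$

**Lemma 3.2.** *Let $\Phi^+$ be the value of $\Phi$ after one iteration, with the same $S$. Then $\Phi^+\le\Phi$, and*

$$\frac{\Phi^+}S\le\frac{55}{\theta^2}(\Phi-\Phi^+)+\frac4T\big(\phi(x)-\phi(x^+)\big),\tag{3.3}$$

$$\|x^+-x^*\|^2\le\|x-x^*\|^2+2S(\Phi-\Phi^+).\tag{3.4}$$

*Proof.* Put $w=\xi^+-p$ and $\tilde e=\phi(x^+)-\ell(x^+)\ge0$. Then $w-a=\nabla f(x^+)-\nabla f(x)$. Smooth convexity of $f$ and convexity of $h$ give

$$\phi(x^+)\le\phi(x)+\langle\xi^+,d\rangle-\tfrac12\|w-a\|^2.$$

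Substituting $d=-\tau p-a$, we obtain

$$\tilde e\le e-\tau\langle w,p\rangle-\tfrac12\|w\|^2-\tfrac12\|a\|^2.$$

Moreover $e^+=(1-\tau/S)\tilde e$, $p^+=p+(\tau/S)w$ and $\tau^2\le S/2$. The terms $\tau\langle w,p\rangle$ cancel, and

$$\Phi-\Phi^+\ge\frac\tau S\tilde e+\frac14\|w\|^2+\frac12\|a\|^2.\tag{3.5}$$

Since $\tau/S\le1/2$, it follows that

$$\Phi^+/S\le\tilde e/S+\tfrac14\|w\|^2+\|p\|^2\le\Phi-\Phi^++\|p\|^2.\tag{3.6}$$

If $\psi(\tau)<\theta/2$, then $\tau=T$, and Lemma 3.1 gives $\|p\|^2\le4(\phi(x)-\phi(x^+))/T$.

If $\psi(\tau)\ge\theta/2$, then either $\|a\|\ge\theta\|p\|/2$, or

$$\tfrac12\theta\tau\|p\|^2\le B\le\|w-a\|\,\|d\|\le1.1\,\tau\|p\|\,\|w-a\|.$$

In both cases $\theta\|p\|\le3(\|w\|+\|a\|)$. By (3.5) and the Cauchy–Schwarz inequality, $\theta^2\|p\|^2\le54(\Phi-\Phi^+)$. Inserting these bounds in (3.6) proves (3.3).

By (2.4), $\xi$ is a subgradient at $x^+$ of the model $f(x)+\langle\nabla f(x),\cdot-x\rangle+h$, which lies below $\phi$. Hence

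$$\langle\xi,x^+-x^*\rangle\ge\phi(x^+)-B-\phi^*\ge-\tfrac12\|d\|^2.$$

Also $\langle p,x^+-x^*\rangle=\ell(x^+)-\ell(x^*)\ge-\tilde e$. Therefore

$$\|x^+-x^*\|^2-\|x-x^*\|^2=2\langle d,x^+-x^*\rangle-\|d\|^2\le2(\tau-1)\tilde e,$$

and (3.5) gives (3.4). □

**Theorem 3.1.** *For every $\mu>1$ and every problem (1.1), Algorithm 1 applied to $\phi/L$ is a monotone rule for (2.1)–(2.3), for all values of $\gamma$, $\eta$ and $M$. For every $k\ge1$,*

$$\phi(x_k)-\phi^*\le14\Big(\frac{100}\theta\Big)^3\,\frac{L\|x_0-x^*\|^2}{k^{3/2}}.$$

*Proof.* The first assertion follows from (3.1) and $R_k(\eta)\ge\phi(x_k)$.

Let $R=\|x_0-x^*\|$. Let $U_i$, $r_i$ and $\Delta_i$ be the values of $\Phi/S_i$, $\|x-x^*\|$ and $\phi(x)-\phi^*$ at the start of epoch $i$. The maps $I-\nabla f$ and $\operatorname{prox}_h$ are nonexpansive. So $r_0\le R$ and $\|p_1\|\le\|x_0-x_1\|\le2R$, whence $U_0\le2R^2$.

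The quantity $\Phi/S=e/S+\|p\|^2/2$ does not increase when $S$ increases. Summing (3.3) and (3.4) over an epoch therefore gives

$$\nu U_{i+1}\le\frac{55}{\theta^2}U_i+\frac{4\Delta_i}{S_iT_i},\qquad r_{i+1}^2\le r_i^2+2S_i^2U_i.$$

From $\ell(x^*)\le\phi^*$ we also get $\Delta_i\le S_iU_i+r_i\sqrt{2U_i}$.

Assume that $U_j\le2R^2\,64^{-j}$ for all $j\le i$. Then $r_i^2\le R^2+16R^2\sum_j4^{-j}\le25R^2$, so $\Delta_i\le14R^2\,8^{-i}$. Consequently

$$U_{i+1}\le2R^2\,64^{-i}\,\frac{55\theta^{-2}+14}{\nu}\le2R^2\,64^{-i-1}.$$

By induction, $\Delta_i\le14R^2\,8^{-i}$ for all $i$. If iteration $k$ belongs to epoch $i$, then $k\le\frac83\nu4^i\le(100/\theta)^24^i$ and $\phi(x_k)-\phi^*\le\Delta_i$. The bound follows. □

## 4. Worst-case problems

In this section $h=0$ and $g_k=\nabla f(x_k)$. The auxiliary symbols of Algorithm 1 and Section 3 are no longer in use.

Call $x_0,\dots,x_N$ *$c$-dissipative* if there are numbers $V_k\ge f(x_k)$, with $V_0=f(x_0)$, such that

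$$V_k-V_{k+1}\ge c\max\big\{\|g_k\|\,\|x_{k+1}-x_k\|,\ V_{k+1}-f(x_{k+1})\big\}.\tag{4.1}$$

This is the only property of the metrics and the line search that we will use.

**Lemma 4.1.** *If $\eta<1$, every sequence satisfying (2.1)–(2.3) with $h=0$ is $c$-dissipative, where $c>0$ depends only on $\mu,\gamma,\eta,M$.*

*Proof.* Put $\zeta=(1-\eta)/4$ and $\omega=\zeta^M/M$. Define $V_0=f(x_0)$, $V_{k+1}=(1-\omega)V_k+\omega f(x_{k+1})$ and $y_k=V_k-f(x_k)$. We show by induction that

$$V_k-R_k(\eta)\ge2\zeta y_k\ge0.$$

This is clear for $k=0$. If it holds for all $j<k$, then for such $j$,

$$y_{j+1}=(1-\omega)(V_j-f(x_{j+1}))\ge\zeta y_j\ge0,\qquad V_j-V_{j+1}\le2\omega y_{j+1}.$$

So every index $l$ in the window of (2.3) satisfies

$$f(x_l)\le V_l\le V_k+2\omega M\zeta^{1-M}y_k=V_k+2\zeta y_k.$$

Hence $R_k(\eta)\le V_k+2\zeta y_k-4\zeta y_k$, which completes the induction.

Since $g_k=-\alpha_kD_kd_k$, the test (2.2) now gives

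$$V_k-f(x_{k+1})\ge\frac\gamma{2\mu^2}\|g_k\|\,\|x_{k+1}-x_k\|.$$

As $V_k-V_{k+1}=\omega(V_k-f(x_{k+1}))$, condition (4.1) holds with $c=\omega\gamma/(2\mu^2)$. □

The last step applies directly to the Zhang–Hager search. Its reference value obeys the same recursion as $V_k$, with weights $\omega_k\le1$, and it suffices that $\inf_k\omega_k>0$.

A coordinate is *revealed at time $k$* if $k$ is the first index at which that coordinate of $g_k$ is nonzero. A sequence is *zero-respecting* if each $x_k$ is supported on the coordinates revealed before time $k$. In particular $x_0=0$.

The idea of the construction is as follows. To make progress, the method must increase one coordinate. A long step in that coordinate activates a smaller problem of the same kind, and the gradient stays large until the smaller problem is solved. By (4.1), little distance can be covered while the gradient is large. The method could try to solve the smaller problem quickly by spending a decrease saved from earlier steps. The function is arranged so that the smaller problem stays hidden until those savings are gone.

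Fix $c>0$ and an integer $J\ge4$. Let $q$ be an integer that is sufficiently large in terms of $c$ and $J$. We write $X\lesssim Y$ if $X\le(\log q)^CY$, with $C$ depending only on $c$ and $J$. Put

$$m=\lceil\log^2q\rceil,\qquad \kappa=e^{\sqrt{\log q}},\qquad \rho_i=q^{1+3i/2}.$$

Thus $\kappa=q^{o(1)}$, and $\kappa$ eventually exceeds every fixed power of $\log q$.

**The tree.** The root has *class* $J^2$. A node $v$ of class $i$ has a child $w=(v,j,b)$ of class $j$ for each pair of integers $0\le j\le i-J$ and $1\le b\le q^{i-j}$. The tree has depth at most $J$. We write $\rho_v=\rho_i$.

Each node has $m$ coordinates $x_{v,1},\dots,x_{v,m}$. The *position* of $v$ and the *input* of its child $w=(v,j,b)$ are

$$t_v=\frac{x_{v,m}}{\rho_v},\qquad s_w=q^{i-j}t_v-b.$$

The input of the root is the constant $3$. The coefficient of $x_{v,m}$ in $\rho_ws_w$ is $\beta_w=q^{-(i-j)/2}$, and

$$\sum_{w\text{ child of }v}\beta_w^2\le J^2.\tag{4.2}$$

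Each node has a *soft* and a *stiff violation*,

$$\sigma_v=\max_{1\le l\le m}\big(\rho_vs_v-3l-x_{v,l}\big)_+,\qquad \pi_v=\max_{1\le l\le m}\big(\rho_v(2s_v-10)-x_{v,l}\big)_+.$$

We call the affine expressions in these formulas the *pieces* of $v$.

**The weights.** The *type* of the root is the empty list. The type of $(v,j,b)$ is the type of $v$ followed by the pair $(j,\,b\bmod8)$. The number $K$ of types depends only on $J$. Number them $0,\dots,K-1$ in order of nondecreasing length, and call this number the *rank*.

Set $F_r=q^d\kappa^r$ if the type of rank $r$ has length $d$, and set $F_K=q^{3J}$. Then $F_r\ge\kappa F_{r-1}$ and $F_{K-1}\le q^{J+o(1)}$. The weight of a child is at least $q\kappa$ times the weight of its parent.

**The function.** Let $\sigma^{(r)}$ be the vector of soft violations of the nodes of rank $r$. Let $\pi$ be the vector of all stiff violations. Define

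$$e_r=F_r\|\sigma^{(r)}\|\ \ (r<K),\qquad e_K=F_K\|\pi\|,\qquad W_r=\max_{r\le r'\le K}e_{r'},\qquad u=\sum_{r=0}^KW_r.$$

These functions are convex and nonnegative. By (4.2), $e_r$ is $(1+2J)F_r$-Lipschitz. So $u$ and all $W_r$ are $G$-Lipschitz, with $G=q^{3J+1}$. Our objective is the Moreau envelope

$$f(x)=\min_z\Big\{u(z)+\frac{G^2}2\|z-x\|^2\Big\}.\tag{4.3}$$

It is convex, and its gradient is $G^2$-Lipschitz.

Fix a zero-respecting, $c$-dissipative sequence for $f$, and put $z_k=x_k-g_k/G^2$. Standard properties of the envelope give

$$g_k\in\partial u(z_k),\qquad \|z_k-x_k\|\le1/G,\qquad f(x_k)\ge u(z_k),\qquad u-\tfrac12\le f\le u.\tag{4.4}$$

In particular, a coordinate not revealed before time $k$ has modulus at most $1$ in $z_k$.

**Lemma 4.2.**

*(a) We have $\min f=0$ and $f(0)\le3\rho_{J^2}$. Some minimizer satisfies $\|x^*\|\lesssim\rho_{J^2}$.*

*(b) If $W_r(z_k)>0$, then $F_r\lesssim\|g_k\|$.*

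*(c) Suppose $s_v(z_k)\le0$ for all $k\le k'$. Then, for these $k$, the violations of $v$ and its descendants vanish near $z_k$. None of their coordinates is revealed up to and including time $k'$.*

*Proof.* (a) At the origin only the soft violation of the root is positive, so $f(0)\le3\rho_{J^2}$. Give all coordinates of $v$ the value $X_v$, where $X_{\rm root}=3\rho_{J^2}$ and $X_w=2\beta_wX_v$ for a child $w$ of $v$. All violations then vanish. By (4.2), the squared norm of this point is at most $9m\rho_{J^2}^2\sum_{d\le J}(4J^2)^d$.

(b) By the sum and maximum rules, $g_k$ is a nonnegative combination of gradients of pieces. Let $\omega_v$ be the total coefficient of the pieces of $v$.

The summand from $\partial W_r(z_k)$ is a convex combination of subgradients of functions $e_{r'}$ with $r'\ge r$ and $e_{r'}(z_k)>0$. For each such subgradient, the vector of node coefficients has norm $F_{r'}$. All other contributions are nonnegative, so $\|\omega\|\ge F_r/(K+1)$.

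Adding the $m$ entries of $g_k$ that belong to $v$ gives

$$\omega_v\le\sqrt m\,\|(g_k)_v\|+2\sum_{w\text{ child of }v}\beta_w\omega_w.$$

Let $\Omega_d$ be the norm of $\omega$ restricted to depth $d$. By (4.2), $\Omega_d\le\sqrt m\|g_k\|+2J\Omega_{d+1}$. Since $\Omega_{J+1}=0$, we get $\|\omega\|\lesssim\|g_k\|$.

(c) Use induction on $k$. The coordinates of the subtree vanish in $x_k$, so they have modulus at most $1$ in $z_k$. Since $q^i<\rho_i$, all proper descendants have negative input. Hence every piece in the subtree is negative at $z_k$. No other piece involves these coordinates, so the corresponding entries of $g_k$ vanish. □

Call an interval of times $[k_0,k_1]$ a *passage through $v$* if the following hold.

- **(P1)** No coordinate of $v$ is revealed before time $k_0$.
- **(P2)** If $w$ is $v$ or an ancestor of $v$, then $s_w(z_k)\le4$ for $0\le k\le k_1$, and $s_w(z_k)\ge2$ for $k_0\le k\le k_1$.
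- **(P3)** The time $k_1$ is the first at which $t_v(z_k)\ge1$.

The next lemma shows that once the position of $v$ can move, the available decrease is only of the size of $v$ itself.

**Lemma 4.3.** *Let $[k_0,k_1]$ be a passage through a node $v$ of class $i$ and rank $r$. Then $x_{v,m}$ is revealed at a time $k_*\in(k_0,k_1)$, and*

$$\max_{k_*\le k\le k_1}W_r(z_k)\lesssim F_r\rho_i,\qquad \sum_{k=k_*}^{k_1-1}\|g_k\|\,\|x_{k+1}-x_k\|\lesssim F_r\rho_i.\tag{4.5}$$

*Proof.* By (P1) and (P3), $x_{v,m}$ is revealed at some $k_*\in[k_0,k_1)$. For $k\le k_*$ we have $t_v(z_k)\le1/\rho_i$. So Lemma 4.2(c) applies to every child of $v$ up to time $k_*$.

*Step 1: how the coordinates of $v$ are revealed.* Suppose $x_{v,l}$ is revealed at a time $k\le k_*$. Its stiff piece is negative at $z_k$, because $s_v\le4$. The violations of the children vanish near $z_k$. So the nonzero entry of $g_k$ comes from $\sigma_v$. This has two consequences.

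First, $l$ is the least index not revealed before time $k$. Indeed, the offsets $3l$ make the other unrevealed soft pieces strictly smaller. Thus the $m$ coordinates of $v$ are revealed at $m$ distinct times in $[k_0,k_*]$. We call these the *opening times*. In particular $k_*>k_0$.

Second, at an opening time $e_r$ attains one of the maxima $W_0,\dots,W_r$. Hence

$$W_r(z_k)=e_r(z_k)\ge e_K(z_k).\tag{4.6}$$

*Step 2: $W_r(z_k)\le9F_r\rho_i$ at every opening time.* Evaluate all quantities at $z_k$. For any node $w$ put $\delta_w=\rho_w(10-s_w)_+$. The definitions give

$$\sigma_w\le\pi_w+\delta_w,\qquad \rho_wt_w\ge10\rho_w-2\delta_w-\pi_w.$$

A child $w'$ of $w$ satisfies $\rho_{w'}s_{w'}\ge\beta_{w'}\rho_w(t_w-1)$ and $9\beta_{w'}\rho_w\ge10\rho_{w'}$. Therefore

$$\delta_{w'}\le\beta_{w'}(2\delta_w+\pi_w).\tag{4.7}$$

Let $w\ne v$ have the same type as $v$. Let $\hat w$ and $\hat v$ be the first distinct nodes on the paths from the root to $w$ and to $v$. They are siblings of the same class, and their indices $b$ differ by a nonzero multiple of $8$.

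If $\hat w$ has the larger index, (P2) shows that its input has always been negative. Then $\sigma_w=0$ by Lemma 4.2(c).

If $\hat w$ has the smaller index, then $s_{\hat w}\ge10$ and $\delta_{\hat w}=0$. The subtrees rooted at such nodes $\hat w$ are disjoint. Apply (4.7) and (4.2) in them, one generation at a time. This shows that the Euclidean norm of $\delta$ on their union is at most $C_J\|\pi\|$, where $C_J$ depends only on $J$.

Since $\delta_v\le8\rho_i$, we conclude that

$$\|\sigma^{(r)}\|\le8\rho_i+(1+C_J)\|\pi\|.$$

By (4.6), $\|\pi\|\le(F_r/F_K)\|\sigma^{(r)}\|$, and $F_r/F_K=o(1)$. So $\|\sigma^{(r)}\|\le9\rho_i$, as claimed.

*Step 3: dissipation.* Define the part of $u$ that involves only lower ranks,

$$u_r=\sum_{j<r}\ \max_{j\le r'<r}e_{r'},\qquad u_0=0.$$

Then $W_r\le u-u_r\le(K+1)W_r$, and the Lipschitz constant of $u_r$ is $\lesssim F_r/\kappa$. Put

$$H_k=f(x_k)-u_r(x_k)+\tfrac12,\qquad E_k=V_k-u_r(x_k)+\tfrac12.$$

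By (4.4), $E_k\ge H_k\ge W_r(x_k)\ge0$ and $|W_r(x_k)-W_r(z_k)|\le1$. By Step 2, there is a number $\bar H\lesssim F_r\rho_i$ such that $H_k\le\bar H$ at all opening times.

For $k_0\le k<k_1$, conditions (P2) and (P3) give $\sigma_v(z_k)\ge\rho_i-3m>0$. So $F_r\lesssim\|g_k\|$ by Lemma 4.2(b). For large $q$, the Lipschitz constant of $u_r$ is therefore at most $c\|g_k\|/2$. Now (4.1) yields

$$E_k-E_{k+1}\ge\tfrac12(V_k-V_{k+1})\ge\frac c2\max\big\{\|g_k\|\,\|x_{k+1}-x_k\|,\ E_{k+1}-H_{k+1}\big\}.\tag{4.8}$$

Thus $(E_k-\bar H)_+$ is nonincreasing on $[k_0,k_1]$. It is divided by at least $1+c/2$ at each opening time after $k_0$, and there are at least $m-1$ such times. Initially $E_{k_0}\le3\rho_{J^2}+1$, which is polynomial in $q$, whereas $m\ge\log^2q$. Hence $E_{k_*}\le\bar H+1$. Both estimates in (4.5) now follow from (4.8). □

**Lemma 4.4.** *Every passage $[k_0,k_1]$ through a node $v$ of class $i$ satisfies*

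$$k_1-k_0\ge N_i:=q^{(1-2/J)i-J}.$$

*Proof.* We use induction on $i$. For $i<J$ the claim follows from $k_1>k_0$. Let $i\ge J$, and suppose that $k_1-k_0<N_i$.

Let $r$ and $k_*$ be as in Lemma 4.3. Write $t_k=t_v(z_k)$ and $\bar t_k=\max_{l\le k}t_l$. Then $t_0=0$, $\bar t_{k_*}\le1/\rho_i$ and $\bar t_{k_1}\ge1$.

Call a time $k$ *calm* if $\sigma_w(z_k)=0$ for all children $w$ of $v$. The time $k_*$ is calm. At a time that is not calm, Lemma 4.2(b) gives $q\kappa F_r\lesssim\|g_k\|$. By (4.4) and (4.5),

$$\sum_{\substack{k_*\le k<k_1\\ k\text{ not calm}}}|t_{k+1}-t_k|\lesssim\frac1{q\kappa}+\frac{N_i}{\rho_i}.\tag{4.9}$$

Since $N_i/\rho_i\le q^{-J-1}$, this sum is $o(1/q)$.

Cut $[k_*,k_1]$ at its calm times. For each resulting interval $[k',k'']$ put

$$a=\bar t_{k''}-\bar t_{k'},\qquad y=\sum_{k'<k<k''}|t_{k+1}-t_k|.$$

The advances $a$ add up to at least $1-1/\rho_i$. Discard the intervals with $y>a/(8q)$. By (4.9), their total advance is $o(1)$.

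*Each remaining interval has $a\le8q^{-J}$.* Let $b\ge1$ be the least integer with $b\ge q^J\bar t_{k'}$. Since $\bar t_{k'}<1$, the child $w=(v,i-J,b)$ exists. Its input is nonpositive up to time $k'$, so its coordinates vanish in $x_{k'+1}$. By (4.5),

$$\pi_w(z_{k'+1})\lesssim F_r\rho_i/F_K\le q^{-J/2+o(1)}\rho_w.$$

On the other hand, $\pi_w(z_{k'+1})\ge\rho_w(2s_w(z_{k'+1})-10)-1$. Hence $s_w(z_{k'+1})\le6$, and so $t_{k'+1}\le\bar t_{k'}+7q^{-J}$. It follows that $a\le7q^{-J}+y$, which gives $a\le8q^{-J}$.

Discard the last interval as well, if it is still present. The intervals that are left have total advance at least $1/2$. Each ends at a calm time $k''<k_1$.

*Each of these intervals satisfies*

$$k''-k'\ge qN_ia/8.\tag{4.10}$$

If $a<8q^{-i}$, this is immediate from $qN_i\le q^i$. Otherwise choose the integer $j$ with $8q^{j-i}\le a<8q^{j+1-i}$. Then $0\le j\le i-J$ and $y<q^{j-i}$. Choose the integer $b$ with

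$$3\le q^{i-j}\bar t_{k''}-b<4.$$

Since $a\le\bar t_{k''}<1$, the child $w=(v,j,b)$ exists. Its input is:

- negative up to time $k'$, because $q^{i-j}a\ge8$;
- at most $4$ up to time $k''$;
- at least $2$ on $[k'+1,k'']$, because there $t_k\ge\bar t_{k''}-y$.

Since $k''$ is calm, $t_w(z_{k''})\ge2-3m/\rho_w\ge1$. By Lemma 4.2(c), an initial part of $[k'+1,k'']$ is therefore a passage through $w$. The induction hypothesis gives

$$k''-k'\ge N_j=N_i\,q^{j-i}q^{2(i-j)/J}\ge N_i\,q^{j-i+2}\ge qN_ia/8.$$

Summing (4.10) gives $k_1-k_0\ge qN_i/16\ge N_i$, a contradiction. □

**Theorem 4.1.** *Fix $\mu\ge1$, $\gamma\in(0,1)$, $M\ge1$, $\eta\in[0,1)$ and $\varepsilon>0$, and let $h=0$. The following hold for all sufficiently large $N$ and all $L,R>0$.*

*(i) There is a convex function $f$ on some $\mathbb R^{n_0}$, with an $L$-Lipschitz gradient and a minimizer of norm at most $R$, such that every zero-respecting sequence satisfying (2.1)–(2.3) obeys*

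$$\min_{0\le k\le N}f(x_k)-\min f\ge\frac{LR^2}{N^{3/2+\varepsilon}}.\tag{4.11}$$

*This includes every run from $x_0=0$ with diagonal matrices $D_k$, however the parameters are chosen.*

*(ii) Let $Q\ge0$ be an integer and let $n\ge n_0+(Q+1)(N+1)$. Consider a deterministic rule on $\mathbb R^n$ that starts at $0$. Suppose it accesses $f$ only through values and gradients at the iterates, and through at most $Q$ further function values per iteration, taken at arbitrary points. Then (4.11) holds for some convex $f$ on $\mathbb R^n$ with an $L$-Lipschitz gradient and a minimizer of norm at most $R$.*

*Both statements remain true if (2.1)–(2.3) are replaced by (4.1) with a fixed $c>0$.*

*Proof.* (i) By Lemma 4.1 it suffices to treat $c$-dissipative sequences. Choose $J\ge4$ with

$$\frac{3J^2/2+6J+4}{J^2-3J}<\frac32+\varepsilon.$$

Let $q$ be the least integer with $N_{J^2}=q^{J^2-3J}>N$, and take $f$ from (4.3).

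Conditions (P1) and (P2) hold for the root with $k_0=0$. So Lemma 4.4 gives $t_{\rm root}(z_k)<1$ for all $k\le N$. Hence

$$f(x_k)\ge u(z_k)\ge2\rho_{J^2}-3m\ge\rho_{J^2}.$$

By Lemma 4.2(a), for large $N$,

$$\frac{G^2\|x^*\|^2}{\rho_{J^2}}\le q^{3J^2/2+6J+4}\le N^{3/2+\varepsilon}.$$

This proves (4.11) for $L=G^2$ and $R=\|x^*\|$. Rescaling the argument and the values of $f$ preserves (4.1) and supports, so it gives all $L$ and $R$. A step with diagonal $D_k$ changes only coordinates at which $g_k$ is nonzero, so such runs are zero-respecting.

(ii) Take $f$ from (i). We construct a matrix $U\in\mathbb R^{n\times n_0}$ with orthonormal columns $U_j$ while running the rule on $f(U^Tx)$. Initially no column is chosen.

For a query $y$, let $\tilde y_j=\langle U_j,y\rangle$ if $U_j$ has been chosen, and let $\tilde y_j=0$ otherwise. Return the value $f(\tilde y)$. At an iterate $x_k$, also choose the missing columns indexed by the support of $\nabla f(\tilde x_k)$. Take them orthonormal, and orthogonal to all earlier columns and all points queried so far, including $x_k$. Return the gradient $\sum_j\partial_jf(\tilde x_k)U_j$.

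After $x_N$, choose the remaining columns in the same way. The dimension $n$ leaves room for all these choices.

Then $U^Ty=\tilde y$ for every query, so all answers are correct for $f(U^Tx)$. The sequence $U^Tx_k$ is zero-respecting. It has the same function values and gradient norms as $x_k$, and its steps are no longer. It is therefore $c$-dissipative, and (i) applies. □

## 5. Conclusions

Theorems 3.1 and 4.1 determine the optimal dimension-free exponent of the scheme (2.1)–(2.3) on convex composite problems, among deterministic rules that know $L$ and take gradients only at their iterates. It equals $3/2$ for every $\mu>1$, every fixed memory $M$ and every $\eta<1$. Suitable stepsizes and scaling matrices therefore beat the silver rate while keeping the objective monotone, but within this class they cannot match FISTA.

Three questions remain. The lower bound does not cover $\eta=1$ with $M\ge2$, where the proof of Lemma 4.1 fails. We do not know whether the factor $N^{\varepsilon}$ can be removed, or whether diagonal metrics suffice for the upper bound. The constant in Theorem 3.1 is large, and we make no claim about the practical performance of Algorithm 1.
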